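\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Convergence Rates of Incremental Algorithms for\\ Wasserstein Distributionally Robust Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distributionally robust support vector machine (DRSVM) is a nonsmooth convex finite-sum problem over a norm cone. Li, Chen, and So proposed two incremental algorithms for it and stated their convergence rates under sharpness, under quadratic growth, and without a growth condition. We give a short, self-contained proof of their whole theorem. Its hardest assertion is the $\mathcal{O}(1/k)$ rate for the objective value of the last iterate. The original argument does not reach this assertion, and dimension-free arguments lose a logarithm. Recent work removes such logarithms by a geometric construction involving level crossings, midpoints, and obtuse families of vectors. We replace that construction by a one-paragraph pigeonhole argument on sign patterns, at the cost of a much larger constant. The proof treats both algorithms at once and extends the $\mathcal{O}(1/\sqrt{k})$ rate from the best iterate to the last.
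\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization trains a model against every distribution within a given transport distance of the data. For the support vector machine, duality turns this min-max problem into the convex program~\cite{SKE,LCS}
\begin{equation}\label{eq:drsvm}
\min_{x\in C} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad C=\{x=(w,\lambda)\in\R^d\times\R:\|w\|_q\le\lambda\},
\end{equation}
where
\[
f_i(x)=\frac c2\|w\|^2+\epsilon\lambda+h_i(x),\qquad h_i(x)=\max\{1-w^Tz_i,\ 1+w^Tz_i-\kappa\lambda,\ 0\}.
\]
Here the $z_i\in\R^d$ are the signed feature vectors, $c,\epsilon,\kappa\ge0$, and $q\in\{1,2,\infty\}$. Norms without a subscript are Euclidean. We write $f^*$ for the optimal value and $\X$ for the optimal set.

Li, Chen, and So~\cite{LCS} solve~\eqref{eq:drsvm} by an incremental projected subgradient method (ISG) and an incremental proximal point algorithm (IPPA). Their main theorem~\cite[Theorem 4.3]{LCS} gives the rates in Table~\ref{tab:rates}, which depend on the following property.

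\begin{definition}[H\"olderian growth]\label{def:growth}
Suppose that $\sigma>0$ and
\begin{equation}\label{eq:growth}
f(x)-f^*\ge\sigma\dist(x,\X)^s\quad\text{for all }x\in C.
\end{equation}
This condition is called \emph{sharpness} if $s=1$ and \emph{quadratic growth} (QG) if $s=2$.
\end{definition}

\begin{table}[ht]
\centering
\caption{The assertions of \cite[Theorem 4.3]{LCS}. All are proved below.}
\label{tab:rates}
\smallskip
\begin{tabular}{lllll}
\toprule
Growth & Step size & Quantity & Rate & Treatment in \cite{LCS}\\
\midrule
Sharp & $\alpha_0\rho^k$ & iterates & $\mathcal{O}(\rho^k)$ & induction on $\dist(x^k,\X)$\\
QG & $\gamma/(nk)$ & iterates & $\mathcal{O}(1/\sqrt k)$ & induction on $\dist(x^k,\X)$\\
QG & $\gamma/(nk)$ & last value & $\mathcal{O}(1/k)$ & stated only\\
None & $\gamma/(n\sqrt k)$ & best value & $\mathcal{O}(1/\sqrt k)$ & cited from \cite{NBrate}\\
\bottomrule
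\end{tabular}
\end{table}

The analysis in~\cite{LCS} imports a one-epoch inequality for ISG from Nedi\'c and Bertsekas~\cite{NB}, derives another for IPPA from a result of Bertsekas~\cite{Ber}, and runs two inductions. Under QG, the resulting distance bound and Lipschitz continuity give only $f(x^k)-f^*=\mathcal{O}(1/\sqrt k)$. The stated rate $\mathcal{O}(1/k)$ needs a further idea. Even for Lipschitz strongly convex functions, the dimension-free rate of the last subgradient iterate is $(\log k)/k$~\cite{SZ,HLPR}, and no fixed step size sequence improves it~\cite{dF}.

The closest work on this difficulty is that of Beretta, Cesari, Colomboni, and Paudice~\cite{BCCP}, who answered a question of Koren and Segal~\cite{KS}. For the projected subgradient method in $\R^d$ with constant step $\alpha$ and an $L$-Lipschitz objective, they show that the last value exceeds the best by at most $dL^2\alpha$. They also report an extension to decreasing steps by Dewasurendra~\cite{Dew}. We know of no earlier complete proof of Table~\ref{tab:rates}. The shortest route to one that we know from the literature is to adapt their argument to incremental methods and append it to~\cite{LCS}. That argument divides the objective values into bins and selects the last visit to each bin. It then uses convexity at the midpoints of the selected points to produce pairwise obtuse vectors, and counts these by a linear independence lemma.

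We show that none of this construction is needed for the rates. We label each iterate by the set of orthants in which it sees the later iterates. From any iterate, one can skip past the last occurrence of its label while raising $f$ by only a constant times the step size. Since there are finitely many labels, a bounded number of skips leads to the last iterate (Lemma~\ref{lem:last}). The rest of the theorem follows from one inequality for both algorithms and one induction for both growth conditions.

Several ingredients are borrowed. The comparison of the last value with the best in fixed dimension is the strategy of~\cite{BCCP}, and it starts there from the same two kinds of estimate as in our Lemma~\ref{lem:epoch}. Earlier iterates serve as test points in~\cite{SZ}. The labels come from a standard proof of the three-term case of de Bruijn's multidimensional Erd\H{o}s--Szekeres theorem; see~\cite{Kru} for that theorem. Writing a proximal step as a subgradient step follows~\cite{Ber,LZSL}. The distance estimates go back to Goffin~\cite{Gof} and Chung~\cite{Chu} (see also~\cite{NBrate,JM}), and the passage to a limit point is the usual quasi-Fej\'er argument. We merely shorten these classical parts. The new step is the proof of Lemma~\ref{lem:last}.

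\section{Incremental Algorithms in a Common Form}

Both algorithms start at $x^0\in C$. Epoch $k$ has a step size $\alpha_k>0$ and moves from $x^k=x_0^k$ through $x_1^k,\dots,x_n^k=x^{k+1}$. We omit the superscript within an epoch.

\paragraph{Incremental Projected Subgradient Algorithm (ISG)}
\[
x_i=\proj_C(x_{i-1}-\alpha_kg_i),\qquad g_i\in\partial f_i(x_{i-1}).
\]

\paragraph{Incremental Proximal Point Algorithm (IPPA)}
\[
x_i=\mathop{\arg\min}_{x\in C}\Big\{f_i(x)+\frac1{2\alpha_k}\|x-x_{i-1}\|^2\Big\}.
\]

The optimality condition for IPPA says that $x_{i-1}-\alpha_kg_i-x_i$ is normal to $C$ at $x_i$ for some $g_i\in\partial f_i(x_i)$. Hence both algorithms satisfy
\begin{equation}\label{eq:step}
x_i=\proj_C(x_{i-1}-\alpha_kg_i),\qquad g_i\in\partial f_i(u_i),\qquad u_i\in\{x_{i-1},x_i\},
\end{equation}
and therefore
\begin{equation}\label{eq:vi}
\langle x_{i-1}-x_i,\ x_i-y\rangle\ge\alpha_k\langle g_i,\ x_i-y\rangle\quad\text{for all }y\in C.
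\end{equation}
Mini-batches need no separate treatment. Let the $f_i$ be the batch averages, whose mean must be $f$, and let $n$ be the number of updates per epoch.

\section{Convergence Rate Analysis}

The constant $L$ in the theorem is the subgradient bound assumed in~\cite[Appendix B]{LCS}. We require it only at the iterates, because no global bound exists when $c>0$.

\begin{assumption}[Bounded subgradients]\label{ass:L}
There is an $L>0$ such that every subgradient of every $f_i$ at every iterate $x_j^k$ has norm at most $L$.
\end{assumption}

The next proposition shows that such an $L$ exists for all the step sizes considered here. It also records the only other feature of~\eqref{eq:drsvm}, beyond convexity, that we use.

\begin{proposition}\label{prop:model}
The following hold for every instance of~\eqref{eq:drsvm}.
\begin{enumerate}[(a)]
\item If $\alpha_k\to0$, then Assumption~\ref{ass:L} holds for some $L$.
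\item The set $\X$ is nonempty, and $\dist(\cdot,\X)$ is bounded on $\{x\in C:f(x)\le t\}$ for every $t$.
\end{enumerate}
\end{proposition}

We can now state the theorem of Li, Chen, and So, with their step size conditions. The last sentence of part (3) is an addition.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by ISG or IPPA, and let $L$ be as in Assumption~\ref{ass:L}.
\begin{enumerate}[(1)]
\item Assume sharpness, and let $\alpha_k=\alpha_0\rho^k$ with
\[
\alpha_0\ge\frac{\sigma\dist(x^0,\X)}{2L^2n},\qquad \sqrt{1-\frac{\sigma^2}{2L^2}}\le\rho<1.
\]
Then $\|x^k-x^\infty\|=\mathcal{O}(\rho^k)$ for some $x^\infty\in\X$.
\item Assume QG, and let $\alpha_k=\gamma/(nk)$ for $k\ge1$, with $\gamma>1/(2\sigma)$. Then $\|x^k-x^\infty\|=\mathcal{O}(1/\sqrt k)$ for some $x^\infty\in\X$, and $f(x^k)-f^*=\mathcal{O}(1/k)$.
\item Let $\alpha_k=\gamma/(n\sqrt k)$ for $k\ge1$, with $\gamma>0$. Then $\min_{0\le k\le K}f(x^k)-f^*=\mathcal{O}(1/\sqrt K)$. In fact, $f(x^K)-f^*=\mathcal{O}(1/\sqrt K)$.
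\end{enumerate}
\end{theorem}

The proofs are in the Appendix. The implied constants may depend on the instance, $L$, the starting point, and the step size parameters. The two bounds on the last objective value contain the factor $2^{2^{d+1}}$, which does not enter the other bounds.

\begin{remark}
We normalize $\sigma$ as in the proof in~\cite[Appendix B]{LCS}. A literal reading of~\cite[Definition 1]{LCS} would put $\sigma^2$ in~\eqref{eq:growth} when $s=2$, and part (2) would then be false. For example, take $n=1$, $z_1=0$, $\epsilon=\kappa=0$, and $c=1/50$. That reading allows $\sigma=1/10$ and $\gamma=10$. ISG then gives $w^{k+1}=(1-\frac1{5k})w^k$, so $\dist(x^k,\X)=\|w^k\|$ has order $k^{-1/5}$ if $w^1\ne0$.
\end{remark}

\section{Conclusion and Future Work}

The rates of ISG and IPPA follow from one inequality, tested at a nearest minimizer and at an earlier iterate. The last-iterate argument uses finite dimension only through the finiteness of the set of sign patterns. This keeps it short but makes its constant doubly exponential in $d$, whereas the geometric argument of~\cite{BCCP} gives a linear dependence in its setting. It would be interesting to know whether the structure of~\eqref{eq:drsvm} allows a last-iterate bound with no explicit dependence on $d$.

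\section*{Appendix}

Section A proves Theorem~\ref{thm:main}. Section B proves Proposition~\ref{prop:model} and does not depend on Section A.

\subsection*{A: Proof of the Convergence Rates}

Put $a_k=n\alpha_k$. By Assumption~\ref{ass:L} and the subgradient inequality,
\begin{equation}\label{eq:lip}
f_i(x)-f_i(y)\le L\|x-y\|\quad\text{for every iterate $x$ and every $y$,}
\end{equation}
and the same holds for $f$.

\begin{lemma}[One epoch]\label{lem:epoch}
For all $k\ge0$ and $y\in C$,
\begin{align}
f(x^{k+1})&\le f(x^k)+L^2a_k,\label{eq:jump}\\
\|x^{k+1}-y\|^2&\le\|x^k-y\|^2-2a_k\big(f(x^k)-f(y)-L^2a_k\big).\label{eq:epoch}
\end{align}
\end{lemma}

\begin{proof}
Projection is nonexpansive, so each step~\eqref{eq:step} has length at most $L\alpha_k$. The path $x_0,\dots,x_n$ thus has length at most $La_k$, and~\eqref{eq:lip} gives~\eqref{eq:jump}. The path visits $x_0,u_i,x_i$ in this order, so
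\begin{align*}
\langle g_i,x_i-y\rangle&\ge f_i(u_i)-f_i(y)-L\|u_i-x_i\|\\
&\ge f_i(x_0)-f_i(y)-L\big(\|x_0-u_i\|+\|u_i-x_i\|\big)\ \ge\ f_i(x_0)-f_i(y)-L^2a_k.
\end{align*}
By~\eqref{eq:vi}, we also have $\|x_{i-1}-y\|^2-\|x_i-y\|^2\ge2\alpha_k\langle g_i,x_i-y\rangle$. Summing over $i$ gives~\eqref{eq:epoch}.
\end{proof}

\begin{lemma}[Last iterate]\label{lem:last}
Let $N=2^{2^{d+1}}$. If $m<K$ and $a_k\le a$ for $m\le k<K$, then
\[
f(x^K)\le f(x^m)+2NL^2a.
\]
\end{lemma}

\begin{proof}
Let $\sgn(v)\in\{+,-\}^{d+1}$ be the sign pattern of $v$, with zero counted as $+$. Vectors with the same pattern have a nonnegative inner product. Give each index $i\in[m,K)$ the label
\[
T_i=\{\sgn(x^l-x^i):i<l\le K\}.
\]
There are at most $N$ labels. Given $i$, let $j\in[i,K)$ be the last index with $T_j=T_i$. We claim that
\begin{equation}\label{eq:skip}
f(x^k)\le f(x^i)+L^2a\quad\text{for some }k\in[j,K).
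\end{equation}
If $j=i$, take $k=i$. Otherwise $\sgn(x^j-x^i)\in T_i=T_j$, so $\sgn(x^j-x^i)=\sgn(x^l-x^j)$ for some $l\in(j,K]$. It follows that $\|x^l-x^i\|\ge\|x^j-x^i\|$. Some epoch $k\in[j,l)$ therefore fails to decrease the distance to $x^i$, and~\eqref{eq:epoch} with $y=x^i$ gives~\eqref{eq:skip}.

Now skip from $i$ to $k+1\in(j,K]$. By~\eqref{eq:skip} and~\eqref{eq:jump}, this raises $f$ by at most $2L^2a$, and the label $T_i$ never occurs again. Starting from $m$, we thus reach $K$ in at most $N$ skips.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y^k=\proj_\X(x^k)$, $\delta_k=\|x^k-y^k\|$, and $e_k=f(x^k)-f^*$. Summing~\eqref{eq:epoch} with $y=y^m$ gives
\begin{equation}\label{eq:sum}
\delta_K^2\le\|x^K-y^m\|^2\le\delta_m^2-2\sum_{k=m}^{K-1}a_k(e_k-L^2a_k)\qquad(K\ge m).
\end{equation}

\emph{Iterates in (1) and (2).}
We prove $\delta_k\le r_k$ by induction, for suitable $r_k>0$. Suppose that $\delta_k\le r_k$ and that $\mu_k:=2\sigma a_kr_k^{s-2}\le1$. Since $s\le2$, condition~\eqref{eq:growth} gives $2a_ke_k\ge\mu_k\delta_k^2$. So~\eqref{eq:sum}, applied to one epoch, yields
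\begin{equation}\label{eq:ind}
\delta_{k+1}^2\le(1-\mu_k)r_k^2+2L^2a_k^2.
\end{equation}
\begin{itemize}
\item In (1), take $r_k=2L^2a_k/\sigma$. The condition on $\alpha_0$ says that $\delta_0\le r_0$. We may assume $\sigma\le L$, since otherwise $\sigma\delta_k\le e_k\le L\delta_k$ forces every $\delta_k$ to vanish. Then $\mu_k=\sigma^2/L^2\le1$, and the right side of~\eqref{eq:ind} equals $(1-\frac{\sigma^2}{2L^2})r_k^2\le r_{k+1}^2$.
\item In (2), put $\beta=2\sigma\gamma>1$ and start at $k_0=\lceil\beta\rceil$. Take $r_k^2=B/k$ with $B=\max\{k_0\delta_{k_0}^2,\ 2L^2\gamma^2/(\beta-1)\}$. Then $\mu_k=\beta/k\le1$, and the right side of~\eqref{eq:ind} is at most $B(k-1)/k^2\le r_{k+1}^2$.
\end{itemize}
In both cases $\sum_{k\ge m}a_k^2=\mathcal{O}(r_m^2)$. By~\eqref{eq:sum}, the whole tail $\{x^K:K\ge m\}$ lies within $\mathcal{O}(r_m)$ of $y^m\in\X$. Hence the sequence is Cauchy, its limit $x^\infty$ lies in the closed set $\X$, and $\|x^m-x^\infty\|=\mathcal{O}(r_m)$.

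\smallskip
\emph{Distances in (3).}
By Proposition~\ref{prop:model}(b), there is an $R$ such that $e_k\le L^2\gamma$ implies $\delta_k\le R$. For $k\ge1$ we have $a_k\le\gamma$. So~\eqref{eq:sum} gives $\delta_{k+1}\le\delta_k$ if $e_k>L^2\gamma$, and $\delta_{k+1}^2\le R^2+2L^2\gamma^2$ otherwise. Thus $\{\delta_k\}$ is bounded.

\smallskip
\emph{Values in (2) and (3).}
Let $K\ge2$ and $m=\lfloor K/2\rfloor$. In both cases $a_m\le3a_K$ and $\sum_{k=m}^{K-1}a_k\ge Ka_K/2$, and the distance bounds above read $\delta_m^2=\mathcal{O}(Ka_K^2)$. The right side of~\eqref{eq:sum} is nonnegative, so some $i\in[m,K)$ satisfies
\[
e_i\le L^2a_i+\frac{\delta_m^2}{Ka_K}=\mathcal{O}(a_K).
\]
This proves the best-iterate bound in (3). Finally, Lemma~\ref{lem:last}, applied from $i$ to $K$, gives
\[
e_K\le e_i+2NL^2a_m=\mathcal{O}(a_K),
\]
which is $\mathcal{O}(1/K)$ in (2) and $\mathcal{O}(1/\sqrt K)$ in (3).
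\end{proof}

\subsection*{B: Properties of the DRSVM Problem}

\begin{proof}[Proof of Proposition~\ref{prop:model}(a)]
Let $Z$ be the largest norm of a data vector $z_j$. Each subgradient of $f_i$ at $(w,\lambda)$ has the form $(cw+v,b)$ with $\|v\|\le Z$ and $|b|\le\epsilon+\kappa$. This settles the case $c=0$. For $c>0$, it suffices to bound $w$ along the iterates. Consider a step from $(w,\lambda)$ to $(w^+,\lambda^+)$ with $c\alpha_k\le1$. Taking $y=(0,\lambda^+)\in C$ in~\eqref{eq:vi} and using Cauchy--Schwarz gives
\[
\|w^+\|\le(1-c\alpha_k)\|w\|+\alpha_kZ\quad\text{(ISG)},\qquad
(1+c\alpha_k)\|w^+\|\le\|w\|+\alpha_kZ\quad\text{(IPPA)}.
\]
In either case $\|w^+\|\le\max\{\|w\|,Z/c\}$. Only finitely many steps have $c\alpha_k>1$, so $w$ stays bounded.
\end{proof}

For part (b), and only in the degenerate case $\epsilon=0$, we use two classical facts about a nonempty polyhedron $P=\{x:Ax\le b\}$.
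\begin{itemize}
\item (Frank--Wolfe~\cite{FW}) A polynomial of degree at most two that is bounded below on $P$ attains its infimum there.
\item (Hoffman~\cite{Hof}) There is an $H$ such that $\dist(x,P)\le H\|(Ax-b)_+\|$ for all $x$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:model}(b)]
If $\epsilon>0$, then $f\ge\epsilon\lambda\ge\epsilon\|w\|_q$ on $C$. The sublevel sets are compact, and both claims follow.

Let $\epsilon=0$. Then $f$ is nonnegative on $\R^{d+1}$ and nonincreasing in $\lambda$. With slack variables for the $h_i$, its unconstrained minimization is a quadratic program, so it has a minimizer. Raising $\lambda$ turns this into a point $\bar x=(\bar w,\bar\lambda)\in\X$. The polyhedron
\[
P=\{x:cw=c\bar w,\ \ h_i(x)\le h_i(\bar x)\text{ for all }i\}
\]
contains $\bar x$, is closed under raising $\lambda$, and satisfies $P\cap C\subseteq\X$. On $\{x\in C:f(x)\le t\}$, the quantities $cw$ and $h_i(x)$ are bounded. By Hoffman's bound, each $x=(w,\lambda)$ in this set lies within a uniformly bounded distance of some $(w',\lambda')\in P$. Raising $\lambda'$ by the bounded amount $|\lambda-\lambda'|+\|w-w'\|_q$ puts that point in $P\cap C\subseteq\X$.
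\end{proof}

\end{document}
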